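\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Undecidability of small-time attainability for stochastic control with a varying terminal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We study the least time in which a control can bring the mean of a diffusion up to a given level. We prove that no algorithm decides whether this time tends to zero as the level approaches its initial value. This holds for systems $\dd X=b(X,u)\dd t+\dd W$ with a standard Brownian motion in every coordinate, a polynomial drift with integer coefficients, controls in a box and a linear target. H\"older continuity of the minimum time at the initial level and small-time local controllability of the mean are also undecidable, and the H\"older exponent has no computable positive lower bound. Two further results locate the difficulty. For uniformly elliptic systems with bounded Lipschitz coefficients and a smooth target with bounded derivatives, we give explicit criteria for regularity at all initial states and levels simultaneously. For uncontrolled systems with quadratic drift and the same additive noise, the finite orders of contact of the mean are bounded in each dimension, but not by a primitive recursive function of the dimension.

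\medskip
\textbf{Keywords}: varying terminal time; minimum time function; controllability in the mean; undecidability

\textbf{MSC2020}: 93E20; 93B05; 60H10; 03D35

\section{Introduction}

Consider a state process governed by the controlled equation
\begin{equation}\label{sde}
X^u(t)=x_0+\int_0^t b(X^u(s),u(s))\dd s+\int_0^t\sigma(X^u(s),u(s))\dd W(s),\qquad t\in[0,T].
\end{equation}
In the model of Yang \cite{Y1}, the control is applied only until the mean of an output $\Phi$ reaches a level $\alpha$, that is, until
\begin{equation}\label{tau}
\tau^u=\inf\big\{t\in[0,T]:\E[\Phi(X^u(t))]\geq\alpha\big\}\wedge T.
\end{equation}
The basic example is an investment that ends when the expected wealth meets its goal. The basic cost is $\tau^u$ itself.

A local maximum principle for this model was obtained in \cite{Y1}. Shi and Yang \cite{SY} treated non-convex control domains, Wang and Yang \cite{WY} treated recursive costs, and Yang \cite{Y2,Y3} studied mean-variance and time-optimal problems. The method is to differentiate $\tau^u$. For this, \cite{Y1} assumes that the mean meets the level with a continuous, nonzero slope, and shows by an example that $\tau^u$ may jump when the slope vanishes. A nonzero slope is still required in \cite[Assumption 2.4]{Y3}. It is natural to look for higher-order conditions that settle the remaining cases.

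For deterministic systems there is such a theory. The first-order condition is Petrov's, and conditions on higher derivatives and Lie brackets give H\"older continuity of the minimum time; see \cite[Chapter IV]{BC} and \cite{So}. The order of contact of a polynomial vector field with an algebraic hypersurface, when finite, has an explicit bound \cite{Ga}. Deciding controllability is NP-hard \cite{Son,Ka}, and Agrachev \cite{Ag} asked whether local controllability can be recognized in finitely many differentiations. The standard undecidability results for dynamical systems rely on simulations over unbounded time \cite{BT,GCB}, and noise tends to destroy such simulations \cite{BGR}.

We show that for \eqref{tau} no complete and checkable set of higher-order conditions exists. Given a recursively enumerable set $S$, we construct polynomial drifts $b_0,b_1,\dots$ in one fixed dimension. With $\sigma=I$, $x_0=0$ and $\Phi(x)=x_1$, the system with drift $b_n$ satisfies
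\[
\inf_u\tau^u\sim C_n\alpha^{1/N(n)}\ \ (\alpha\downarrow0)\quad\text{if } n\in S,
\qquad\qquad
\inf_{\alpha>0}\,\inf_u\tau^u>0\quad\text{if } n\notin S.
\]
The computation takes place in arbitrarily short time, and the noise carries it out. A counter is stored as an angular Fourier mode of a planar Brownian motion. Maximization over the control produces absolute values. An integration by parts turns these into a Dirac mass at the origin, which tests the counter for zero.

Section 2 formulates the problem. Section 3 proves the undecidability theorem and compares it with two related results, whose proofs are in the appendices. Section 4 lists what remains open.

\section{The minimum time problem}

Let $W$ be a standard Brownian motion in $\R^d$ with its augmented filtration. Fix $T>0$ and a compact set $U\subset\R^k$. A control is a progressively measurable $U$-valued process, and the state \eqref{sde} takes values in $\R^m$. Define
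\[
\TT(x_0,\alpha)=\inf_u\tau^u,\qquad V(t,x_0)=\sup_u\E[\Phi(X^u(t))].
\]
Then $\TT(x_0,\alpha)=0$ for $\alpha\leq\Phi(x_0)$, and the definitions give
\begin{equation}\label{sand}
\inf\{t:V(t,x_0)\geq\alpha\}\wedge T\ \leq\ \TT(x_0,\alpha)\ \leq\ \inf\{t:V(t,x_0)>\alpha\}\wedge T.
\end{equation}
We consider three properties of the system at $x_0$.
\begin{itemize}
\item[(A)] \emph{Small-time attainability}: $\TT(x_0,\Phi(x_0)+\varepsilon)\to0$ as $\varepsilon\downarrow0$.
\item[(H)] \emph{H\"older attainability}: $\TT(x_0,\Phi(x_0)+\varepsilon)=O(\varepsilon^\theta)$ for some $\theta>0$.
\item[(C)] \emph{Small-time local controllability of the mean}: for every $t\in(0,T]$, the point $x_0$ is interior to $\{\E[X^u(s)]:s\leq t,\ u\text{ a control}\}$.
\end{itemize}

We call \eqref{sde} a \emph{polynomial system} if the following hold: $d=m$, $\sigma=I$, $x_0=0$ and $\Phi(x)=x_1$; the set $U$ is a box with integer vertices; $b$ is a polynomial in $(x,u)$ with integer coefficients; and every control gives a solution on $[0,T]$ with moments of all orders, bounded uniformly in time and in the control. For these systems we write $\TT(\alpha)$ and $V(t)$.

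The next two assumptions are in force only where they are named.

\begin{assumption}\label{a1}
The functions $b,\sigma$ are continuous, and Lipschitz in $x$ uniformly in $u$.
\end{assumption}

\begin{assumption}\label{a2}
The functions $b,\sigma$ are bounded, and $\sigma\sigma^\top\geq\lambda I$ for some $\lambda>0$. The function $\Phi$ is of class $C^3$, with bounded derivatives of orders one to three.
\end{assumption}

\begin{remark}\label{first}
The largest possible initial slope of the mean is
\[
H(x)=\max_{u\in U}h(x,u),\qquad h=\Phi_x^\top b+\tfrac12\operatorname{tr}(\sigma\sigma^\top\Phi_{xx}).
\]
Under Assumptions \ref{a1} and \ref{a2}, $h$ is bounded and Lipschitz in $x$. It\^o's formula then gives $V(t,x)=\Phi(x)+tH(x)+O(t^{3/2})$. So (A) and (H) hold if $H(x_0)>0$ and fail if $H(x_0)<0$. The case at issue is $H(x_0)=0$.
\end{remark}

\section{Preliminary results and undecidability}

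Lemma \ref{aut} reduces the halting problem to a question about paths in a finite graph. Lemma \ref{pin} provides the zero test. We then define the control system and show in Lemma \ref{mom} that it is well posed. Lemma \ref{mean} computes the mean under one particular control, and Lemma \ref{opt} shows that this control is optimal up to an exponentially small error. Theorem \ref{main} combines these facts.

\subsection{Preliminary lemmas}

An \emph{automaton} is a finite directed graph with an initial vertex $o$, which no edge enters, and a final vertex $f\neq o$. Each edge carries one of the labels
\[
+_j,\ -_j\quad(j=1,2,3),\qquad 0_j\quad(j=1,2).
\]
There are three counters with values in $\mathbb Z$, all initially zero. An edge $\pm_j$ changes counter $j$ by $\pm1$. A path is \emph{valid} if counter $j$ is zero whenever an edge $0_j$ is traversed. A path \emph{accepts $n$} if it is valid, leads from $o$ to $f$, and ends with counters $(0,0,n)$.

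The first lemma is Minsky's simulation \cite[Chapter 14]{Mi}. We give the argument because our counters may be negative and cannot be tested for being nonzero.

\begin{lemma}\label{aut}
From a register machine one can compute an automaton which has a path accepting $n\geq0$ if and only if the machine halts on input $n$.
\end{lemma}
\textbf{Proof:} For integers $a,a'\geq1$ and $r,r'\geq0$, consider the piece of graph
\[
0_2\ (-_1)^r\ \big((-_1)^a\,{+_2}\big)^*\ 0_1\ \big({-_2}\,(+_1)^{a'}\big)^*\ 0_2\ (+_1)^{r'},
\]
where a star denotes a loop. Suppose it is entered with the first two counters equal to $(x,0)$. It can be traversed validly if and only if $x=ak+r$ for an integer $k\geq0$, and the counters then become $(a'k+r',0)$.

Encode the register contents $a_1,a_2,\dots$ as $x=2^{a_1}3^{a_2}\cdots$, and let $p$ be the prime of a given register. The piece with $(a,r,a',r')=(1,0,p,0)$ increments this register. The piece $(p,0,1,0)$ decrements it if it is nonzero. The parallel pieces $(p,r,p,r)$, $1\leq r<p$, verify that it is zero. Thus every instruction is simulated exactly.

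The automaton begins with an edge $+_1$. Next comes a loop, consisting of $+_3$ and the piece that doubles $x$. After $n$ turns the counters are $(2^n,0,n)$. An edge $0_2$ leads from this loop to the first instruction. At the halting instruction we place a loop $-_1$ and an edge $0_1$ to $f$. $\Box$

\bigskip
We identify $\R^2$ with $\CC$, and a bar denotes complex conjugation. Let $\Gamma_t(z)=(2\pi t)^{-1}e^{-|z|^2/2t}$. For $p,q>0$ and $z_-,z,z_+,\zeta\in\CC$, put
\begin{equation}\label{R}
\begin{aligned}
D&=\big((p+q)z-qz_--pz_+\big)\zeta,\\
R&=\big[(\re D)^2-pq(p+q)|\zeta|^2\big]\big[(\im D)^2-pq(p+q)|\zeta|^2\big].
\end{aligned}
\end{equation}
The next lemma shows that a piecewise polynomial weight can pin a Brownian path at the origin. Conditioning by Gaussian integration by parts is a familiar device; see \cite{FLLL}.

\begin{lemma}\label{pin}
We have
\[
\int_{\CC}\Gamma_p(z-z_-)\,\Gamma_q(z_+-z)\,R\,\big|\re(z\zeta)\im(z\zeta)\big|\,\dd z
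=4p^4q^4|\zeta|^6\,\Gamma_p(z_-)\,\Gamma_q(z_+),
\]
where $\dd z$ is planar Lebesgue measure.
\end{lemma}
\textbf{Proof:} We may assume $\zeta\neq0$. With $\mu=(qz_-+pz_+)/(p+q)$ and $\nu=pq/(p+q)$,
\begin{equation}\label{bridge}
\Gamma_p(z-z_-)\Gamma_q(z_+-z)=\Gamma_{p+q}(z_+-z_-)\,\Gamma_\nu(z-\mu).
\end{equation}
Let $z$ have density $\Gamma_\nu(\cdot-\mu)$. The real and imaginary parts $\xi_1,\xi_2$ of $z\zeta$ are then independent Gaussian variables of variance $\kappa=\nu|\zeta|^2$. Denote their means by $\mu_l$ and their densities by $\varphi_l$. We have $R=(p+q)^4\prod_{l=1}^2[(\xi_l-\mu_l)^2-\kappa]$ and
\[
\int_\R|\xi|\big[(\xi-\mu_l)^2-\kappa\big]\varphi_l(\xi)\dd\xi
=\kappa^2\int_\R|\xi|\varphi_l''(\xi)\dd\xi=2\kappa^2\varphi_l(0).
\]
Since $\varphi_1(0)\varphi_2(0)=|\zeta|^{-2}\Gamma_\nu(\mu)$, the mean of $R|\xi_1\xi_2|$ is $4p^4q^4|\zeta|^6\Gamma_\nu(\mu)$. Multiply by $\Gamma_{p+q}(z_+-z_-)$ and use \eqref{bridge} at $z=0$. $\Box$

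\bigskip
We now attach a control system to an automaton and an integer $n\geq0$. For $z=(z_1,z_2,z_3)\in\CC^3$, define real quadratic forms by
\[
Q_1+iQ_2=z_1z_3,\qquad Q_3+iQ_4=z_2z_3.
\]
For $u\in[-1,1]^5$, put
\[
\gamma(z,u)=\sum_{l=1}^4u_lQ_l-2|z_3|^2-(5\re z_3-u_5)^2.
\]

Turn the automaton into a weighted graph as follows. An edge $+_j$ gets weight $z_j$, and an edge $-_j$ gets weight $\overline{z_j}$. For the edges $0_j$, expand \eqref{R} into finitely many terms
\[
p^aq^c\,R^-(z_-)\,R^0(z,\zeta)\,R^+(z_+).
\]
Here $R^-,R^0,R^+$ are monomials in the real and imaginary parts of their arguments, with integer coefficients and with degrees adding up to at most $8$. Replace each edge $0_j$ by parallel chains with new interior vertices, one chain for each term. The successive weights on the chain are
\begin{equation}\label{chain}
R^-(z_j),\ \underbrace{1,\dots,1}_{a},\ \ a!\,c!\,R^0(z_j,z_3)\,u_{2j-1}u_{2j}Q_{2j-1}Q_{2j},\ \ \underbrace{1,\dots,1}_{c},\ R^+(z_j),\ \underbrace{1,\dots,1}_{9}.
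\end{equation}
Let $\mathcal V$ be the vertex set of the new graph. Let $M(z,u)$ be the matrix whose entry in row $w'$ and column $w$ is the sum of the weights of the edges from $w$ to $w'$.

The state is $X=(X_1,z,y)\in\R\times\CC^3\times\CC^{\mathcal V}=\R^m$. The control is $(u,v)$, where $u\in[-1,1]^5$ and $v=(v^+,v^-)\in[0,1]^{m-1}\times[0,1]^{m-1}$. Write $v^+-v^-=(v^z,v^y)\in\CC^3\times\CC^{\mathcal V}$ and $\|v\|=\sum_l(v_l^++v_l^-)$. The system starts at $0$ and reads
\begin{equation}\label{sys}
\begin{aligned}
\dd X_1&=\big[\gamma(z,u)+\re\big(y_f\,\overline{y_o}\,\overline{z_3}^{\,n}\big)-\|v\|\big]\dd t+\dd W_1,\\
\dd z&=v^z\dd t+\dd W^z,\\
\dd y&=\big[M(z,u)y+v^y\big]\dd t+\dd W^y,
\end{aligned}
\end{equation}
where $W=(W_1,W^z,W^y)$ is a standard Brownian motion in $\R^m$. In real coordinates its drift $b_n$ has integer coefficients, degree at most $\max(13,n+2)$ in the state, and degree $2$ in the control. The input $v$ is needed only for property (C). Constants below may depend on the automaton, $n$ and $T$, but not on the control.

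Write $M(s)=M(z(s),u(s))$. The fundamental matrix of the last equation in \eqref{sys} is
\begin{equation}\label{dyson}
\Pi(t,s_0)=I+\sum_{k\geq1}\int_{s_0<s_1<\dots<s_k<t}M(s_k)\cdots M(s_1)\,\dd s_1\cdots\dd s_k.
\end{equation}
Each entry is a sum over paths in the weighted graph, with a time attached to each edge.

\begin{lemma}\label{mom}
System \eqref{sys} has a unique solution on $[0,T]$ for every control. There is a random variable $\Lambda$, the same for all controls and with finite moments of all orders, which bounds $\sup_{t\leq T}|X(t)|$ and the sum of the absolute values of all path terms in \eqref{dyson}. In particular, \eqref{sys} is a polynomial system.
\end{lemma}
\textbf{Proof:} We solve pathwise, first for $z$, then for
\[
y(t)=W^y(t)+\int_0^t\Pi(t,s)\big[M(s)W^y(s)+v^y(s)\big]\dd s,
\]
and then for $X_1$. Put $\Xi=1+\sup_{t\leq T}|W(t)|$, so that $|z(t)|\leq C\Xi$. A chain \eqref{chain} has at least $12$ edges and total degree at most $12$ in $z$. A path contains at most two incomplete chains, so a path with $k$ edges has total degree at most $k+24$. There are at most $C^k$ such paths. The absolute sum in \eqref{dyson} is therefore at most
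\[
C\sum_{k\geq0}\frac{(CT)^k}{k!}\,\Xi^{k+24}=C\,\Xi^{24}e^{CT\Xi}.
\]
Hence $\Lambda=e^{C'\Xi}$ works for a large constant $C'$. $\Box$

\bigskip
Define a control $u^*$ in terms of $W^z$ as follows. For $l\leq4$, let $u_l^*(t)$ be the sign of $Q_l(W^z(t))$, with sign $1$ at zero. Let $u_5^*(t)$ be the point of $[-1,1]$ nearest to $5\re W^z_3(t)$. Thus $u^*(t)$ maximizes $\gamma(W^z(t),\cdot)$. Let $X^*$ be the state under $(u^*,0)$.

With $B$ a real Brownian motion, set
\begin{equation}\label{ell}
\ell(t)=\int_0^t\E\big[(5|B(s)|-1)_+^2\big]\dd s.
\qquad\text{Gaussian tail estimates give}\quad \lim_{t\downarrow0}t\log\ell(t)=-\frac1{50}.
\end{equation}
We will use Wick's formula. If $(\xi_1,\dots,\xi_a,\eta_1,\dots,\eta_c)$ is a complex Gaussian vector whose law is invariant under multiplication by $e^{i\theta}$, then
\begin{equation}\label{wick}
\E\Big[\prod_{l=1}^a\xi_l\prod_{l=1}^c\overline{\eta_l}\Big]
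=\mathbf 1_{\{a=c\}}\sum_{\varsigma}\prod_{l=1}^a\E\big[\xi_l\,\overline{\eta_{\varsigma(l)}}\big],
\end{equation}
where $\varsigma$ runs over the permutations of $\{1,\dots,a\}$.

\begin{lemma}\label{mean}
We have $\E[z^*(t)]=0$, $\E[y^*(t)]=0$ and
\[
\E[X_1^*(t)]=G(t)-\ell(t),\qquad G(t)=\sum_{\pi\text{ accepts }n}g_\pi t^{N_\pi}.
\]
The series converges on $[0,T]$ and every $g_\pi$ is positive. If $\pi$ has $k_0$ zero tests and $k_1$ other edges, then $N_\pi$ is the integer $2+(n+3k_1)/2+22k_0$.
\end{lemma}
\textbf{Proof:} We omit the stars on the state. Here $z=W^z$. Given $z_3(s)$, each $Q_l(z(s))$ is a centered Gaussian variable of variance $s|z_3(s)|^2$. Hence
\[
\E|Q_l(z(s))|=\sqrt{2s/\pi}\;\E|z_3(s)|=\sqrt{2s/\pi}\,\sqrt{\pi s/2}=s.
\]
Since $\E|z_3(s)|^2=2s$, the first two terms of $\gamma$ cancel in the mean. Thus $\E\int_0^t\gamma(z,u^*)\dd s=-\ell(t)$.

The matrix $M$ depends only on $W^z$. Given $W^z$, the vector $y(r)$ is therefore the Wiener integral $\int_0^r\Pi(r,s)\dd W^y(s)$, which has mean zero. Also $y_o=W^y_o$, because no edge enters $o$. The remaining part of $\E[X_1(t)]$ is consequently
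\begin{equation}\label{G}
G(t)=2\re\int_{0<s_0<r<t}\E\big[\Pi_{fo}(r,s_0)\,\overline{z_3(r)}^{\,n}\big]\dd s_0\,\dd r.
\end{equation}

By Lemma \ref{mom} we may insert \eqref{dyson} and group the terms by the underlying path $\pi$ of the automaton. At each traversal of an edge $0_j$, let $s_-<s<s_+$ be the times of the edges carrying $R^-,R^0,R^+$. Put $p=s-s_-$ and $q=s_+-s$. Integrating the times of the unit edges between them gives $p^aq^c/(a!\,c!)$. Summing over the parallel chains then gives the factor
\begin{equation}\label{test}
R\big(p,q,z_j(s_-),z_j(s),z_j(s_+),z_3(s)\big)\,\big|\re(z_j(s)z_3(s))\,\im(z_j(s)z_3(s))\big|.
\end{equation}
So $\pi$ contributes to \eqref{G} twice the real part of the integral of $\E[F_\pi]$ over $2+k_1+12k_0$ ordered times in $(0,t)$. Here $F_\pi$ is the product of $\overline{z_3(r)}^{\,n}$, of one value of $z_j$ or $\overline{z_j}$ for each edge $\pm_j$, and of one factor \eqref{test} for each zero test.

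Fix the times and condition on $z_3$. For $j=1,2$, write the joint density of the values of $z_j$ that occur in $F_\pi$ as a product of heat kernels. In a test of counter $j$, the times $s_-,s,s_+$ are consecutive, and $z_j(s)$ occurs in no other factor of $F_\pi$. We may therefore integrate it out by Lemma \ref{pin}. This replaces \eqref{test} by $4p^4q^4|z_3(s)|^6$ and sets $z_j(s)=0$ in the density.

After all tests are treated in this way, the density of $z_j$ factorizes over the intervals cut out by the middle times of its tests. On the last interval it is the density of a Brownian motion started at $0$. On each earlier interval it is a positive multiple of the density of a Brownian bridge from $0$ to $0$. These processes are rotation invariant, and their covariances $\E[\xi(s)\overline{\xi(s')}]$ are positive at interior times. By \eqref{wick}, an interval contributes a positive number if it contains equally many edges $+_j$ and $-_j$, and zero otherwise. All intervals are balanced exactly when counter $j$ vanishes at each of its tests and at the end.

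What remains is the mean of a monomial in values of $z_3$ and $\overline{z_3}$. The factors $|z_3(s)|^6$ are balanced. By \eqref{wick}, this mean is positive if counter $3$ ends at $n$, and zero otherwise. We conclude that $\E[F_\pi]>0$ if $\pi$ accepts $n$, and $\E[F_\pi]=0$ if it does not.

By Brownian scaling, $\E[F_\pi]$ is homogeneous of degree $(n+k_1)/2+10k_0$ in the times. Adding the number of integrations gives $N_\pi$. This is an integer because $k_1\equiv n\pmod 2$ on an accepting path. $\Box$

\begin{lemma}\label{opt}
As $t\downarrow0$,
\begin{equation}\label{V}
V(t)=G(t)-\ell(t)+O\big(e^{-1/(32t)}\big).
\end{equation}
This remains true if $v$ is fixed at $0$. In either case it also holds for every drift which satisfies Assumption \ref{a1} and equals $b_n$ for $|x|\leq1$.
\end{lemma}
\textbf{Proof:} Let $E_t=\{\sup_{s\leq t}|W(s)|\leq1/2\}$. Doob's inequality for the submartingale $s\mapsto e^{|W(s)|^2/4t}$ gives
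\begin{equation}\label{tail}
P(E_t^c)\leq2^{m/2}e^{-1/(16t)}.
\end{equation}
The drift is bounded on the unit ball. So for small $t$, on $E_t$, the state stays in this ball up to time $t$ whatever the control. We make two pathwise comparisons on $E_t$.

First compare $(u,v)$ with $(u,0)$, for the same process $u$. The drift is Lipschitz on the ball. By Gronwall's inequality, the $(z,y)$ components differ by at most $C\int_0^t\|v\|\dd s$ on $[0,t]$. Hence
\[
X_1^{u,v}(t)-X_1^{u,0}(t)\leq(Ct-1)\int_0^t\|v\|\dd s.
\]

Next compare $(u,0)$ with $(u^*,0)$. In both cases $z=W^z$. Put
\[
\rho=\gamma(z,u^*)-\gamma(z,u)\ \geq\ \sum_{l=1}^4|Q_l|(1-u_lu_l^*)\ \geq\ 0.
\]
For $a,a'\in[-1,1]$ we have $0\leq1-aa'\leq(1-a)+(1-a')$. Apply this with $a=u_1u_1^*$ and $a'=u_2u_2^*$. Since $|Q_l|\leq1$, we obtain
\[
\big|(u_1^*u_2^*-u_1u_2)Q_1Q_2\big|=|Q_1Q_2|(1-aa')\leq\rho.
\]
The same holds for the indices $3,4$. Therefore $|M(z,u)-M(z,u^*)|\leq C\rho$, and Gronwall's inequality gives $|y^{u,0}-y^*|\leq C\int_0^t\rho\,\dd s$ on $[0,t]$. It follows that
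\[
X_1^{u,0}(t)-X_1^*(t)\leq(Ct-1)\int_0^t\rho\,\dd s.
\]

For small $t$ we thus have $X_1^{u,v}(t)\leq X_1^*(t)$ on $E_t$. By Lemma \ref{mom}, \eqref{tail} and the Cauchy--Schwarz inequality, $E_t^c$ contributes $O(e^{-1/(32t)})$ to each mean. Lemma \ref{mean} now gives \eqref{V}, with or without the input $v$.

A modified drift gives the same paths on $E_t$ for small $t$. Its solutions have uniformly bounded second moments, so the same error bound applies. $\Box$

\subsection{The undecidability theorem}

\begin{theorem}\label{main}
Let $S\subset\{0,1,2,\dots\}$ be the halting set of a register machine. From the machine and $n$ one can compute a polynomial system with drift $b_n$. Its dimension and control box do not depend on $n$. The drift has degree at most $\max(13,n+2)$ in the state and degree $2$ in the control, and the following hold.

\noindent (i). If $n\in S$, then (A), (H) and (C) hold. There are an integer $N(n)$ and a constant $C_n>0$ such that
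\[
\TT(\alpha)\sim C_n\,\alpha^{1/N(n)}\qquad\text{as }\alpha\downarrow0.
\]

\noindent (ii). If $n\notin S$, then (A), (H) and (C) all fail. There is $t_n>0$ such that $\E[X_1(t)]<0$ for every control and every $t\in(0,t_n]$.

\noindent (iii). If $S$ is not recursive, then no total computable function bounds $N(n)$ on $S$.

\noindent (iv). All assertions except those about (C) remain true when the controls are restricted to $u\in[-1,1]^5$, $v=0$. They also remain true for every drift which satisfies Assumption \ref{a1} and equals $b_n$ on the unit ball.
\end{theorem}

\begin{corollary}\label{cor}
None of (A), (H) and (C) is decidable for polynomial systems. This holds in one fixed dimension with unrestricted degree. It also holds in unrestricted dimension with degree at most $13$ in the state.
\end{corollary}

\begin{remark}
By (iv), the result for (A) and (H) holds under the Lipschitz and growth hypotheses of \cite{Y1}, and does not come from behavior at infinity. The noise is essential: with $W=0$ and $v=0$, both $z$ and $y$ stay at zero. The theorem concerns the exact sign of $V(t)$ for small $t$, and does not preclude numerical approximation of $V$.
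\end{remark}

\begin{remark}
The theorem bears on the stochastic form of Agrachev's question. Take $n\in S$, $v=0$ and $N=N(n)$. Subtracting $|z_3|^{2N-4}$ from the drift of $X_1$ lowers $V(t)$ by a positive multiple of $t^{N-1}$, which destroys (A). By (iii), the order of the Taylor polynomial of the drift needed to guarantee (A) has no computable bound.
\end{remark}

We compare Theorem \ref{main} with two neighboring problems. In the first, regularity is required at all initial states and levels at once. This problem has an explicit answer, even with control in the diffusion.

\begin{theorem}\label{global}
Let Assumptions \ref{a1} and \ref{a2} hold, and regard $\TT$ as a function on $\R^m\times\R$.

\noindent (i). $\TT$ is continuous if and only if $H\geq0$ and $H\not\equiv0$.

\noindent (ii). $\TT$ is locally Lipschitz if and only if $H>0$ everywhere.

\noindent (iii). $\TT$ is H\"older continuous on each compact set if and only if $H\geq0$ and, for each compact $K\subset\R^m$, there are $c,k>0$ such that
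\begin{equation}\label{type}
\max_{|x'-x|\leq r}H(x')\geq cr^k,\qquad x\in K,\ 0<r\leq1.
\end{equation}
If $H$ is subanalytic, this condition is equivalent to the density of $\{H>0\}$.
\end{theorem}

For semialgebraic data defined over $\mathbb Q$, these three conditions are decidable by Tarski's theorem. In \eqref{sys}, by contrast, $H$ takes both signs in every neighborhood of the origin.

In the second problem there is no control. Let $b$ be a real polynomial vector field of degree at most $2$ on $\R^m$. Put $L=\frac12\Delta+b\cdot\nabla$ and $\Phi(x)=x_1$. The \emph{order of contact} is the least $k$ with $L^k\Phi(0)\neq0$, or $\infty$ if there is none. Order one is the nonzero slope condition of \cite{Y1}. Let $\mathcal N(m)$ be the supremum of the finite orders over all such $b$. Without the Laplacian, Gabrielov's estimate \cite{Ga} bounds the corresponding number by $m^{O(m)}$.

\begin{theorem}\label{ack}
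The number $\mathcal N(m)$ is finite for each $m$, but $\mathcal N$ is not bounded by any primitive recursive function. The second assertion already holds for drifts with integer coefficients whose diffusions exist for all time and have finite moments of all orders.
\end{theorem}

The following example shows the effect of one zero test.

\begin{example}
Take $n=0$, and let the automaton be the single path $+_1,-_1$. Since $\E[z_1(s_1)\overline{z_1(s_2)}]=2s_1$ for $s_1<s_2$, formula \eqref{G} gives
\[
G(t)=2\int_{0<s_0<s_1<s_2<r<t}2s_1\,\dd s_0\,\dd s_1\,\dd s_2\,\dd r=\frac{t^5}{15}.
\]
Thus $\TT(\alpha)\sim(15\alpha)^{1/5}$. Now take the path $+_1,0_1,-_1$. The test pins $z_1$ at the origin between the factors $z_1$ and $\overline{z_1}$, which makes them independent and centered. So $G=0$, and $\TT$ jumps at $\alpha=0$.
\end{example}

\noindent\textbf{The proof of Theorem \ref{main}.} Take the automaton of Lemma \ref{aut} and the system \eqref{sys}. Both constructions are effective.

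Suppose $n\notin S$. No path accepts $n$, so $G=0$. Since $1/50<1/32$, \eqref{ell} and \eqref{V} give $V(t)<0$ on some interval $(0,t_n]$. Hence $\TT(\alpha)\geq t_n$ for all $\alpha>0$, and all means attained up to time $t_n$ lie in $\{x_1\leq0\}$. This proves (ii).

Suppose $n\in S$. Let $N=N(n)$ be the least value of $N_\pi$ over the paths accepting $n$. Lemmas \ref{mean} and \ref{opt} give a constant $g>0$ such that
\begin{equation}\label{asym}
V(t)\sim gt^N,\qquad \E[X_1^*(t)]\sim gt^N.
\end{equation}
By \eqref{sand}, $\TT(\alpha)\sim(\alpha/g)^{1/N}$. So (A) and (H) hold.

To prove (C), keep the process $u^*$ and use the constant inputs $v^\pm=a_\pm+\beta e_1$. Here $a=(a^z,a^y)\in\R^{m-1}$ satisfies $|a|\leq1/2$, the vectors $a_\pm$ are its positive and negative parts, and $\beta\in[0,1/2]$. The mean at time $t$ has the form
\[
\big(\psi(a)-2\beta t,\ F(a)\big)\in\R\times\R^{m-1}.
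\]
The maps $\psi,F$ are continuous by Lemma \ref{mom} and dominated convergence, and $F(0)=0$ by Lemma \ref{mean}. Marking the perturbed objects by $a$, we have $z^a(s)=z^*(s)+sa^z$ and
\[
y^a(t)-y^*(t)=\int_0^t\Pi^a(t,s)\big[a^y+(M^a(s)-M^*(s))y^*(s)\big]\dd s.
\]
Lemma \ref{mom} gives $|\Pi^a(t,s)-I|\leq t\Lambda'$ and $|M^a(s)-M^*(s)|\leq t|a|\Lambda'$, for a random variable $\Lambda'$ with moments of all orders. Therefore $|F(a)-ta|\leq Ct^2|a|$.

By \eqref{asym}, every small $t$ satisfies $Ct\leq1/2$ and $0<\psi(0)<t/4$. Fix such a $t$. Choose $\varepsilon\in(0,1/2]$ so that $\psi(0)/2\leq\psi(a)\leq t/2$ for $|a|\leq\varepsilon$. If $|\eta|\leq t\varepsilon/2$, the map $a\mapsto a-(F(a)-\eta)/t$ sends the ball $\{|a|\leq\varepsilon\}$ into itself. Brouwer's theorem gives a point $a$ of this ball with $F(a)=\eta$. As $\beta$ varies, the first coordinate of the mean covers $[-t/2,\psi(0)/2]$. The means at time $t$ thus fill a neighborhood of $0$, and (i) is proved.

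Some path accepting $n$ has at most $N(n)$ edges. A computable bound on $N(n)$ would let us decide membership in $S$ by inspecting finitely many paths. This proves (iii).

Apart from (C), we used only \eqref{V} and the form of $G$. So (iv) follows from Lemma \ref{opt}. $\Box$

\bigskip
\noindent\textbf{The proof of Corollary \ref{cor}.} For fixed dimension, take a machine whose halting set is not recursive and vary $n$. For fixed degree, take $n=0$ and vary the machine. Halting on input $0$ is undecidable \cite{Mi}. $\Box$

\section{Conclusion}

At a given initial state, the nonzero slope condition for the varying terminal time cannot be completed to an algorithmic criterion for attainability. This is so even for polynomial drift control with nondegenerate additive noise. For uniformly elliptic systems, an explicit criterion does exist when regularity is required at all states and levels.

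We have not minimized the dimension or the degree, and we do not know whether a single scalar control suffices for undecidability. For uncontrolled systems we do not know whether $\mathcal N$ has a computable bound. Our construction says nothing about the decidability of deterministic local controllability.

\appendix
\section{Regularity at all states and levels}

We prove Theorem \ref{global} under Assumptions \ref{a1} and \ref{a2}. Write $X^{x,u}$ for the state started at $x$. We need a small ball estimate, whose proof uses the standard barrier of Krylov and Safonov \cite{KS}.

\begin{lemma}\label{ball}
For each $A>0$ there is $\kappa>0$ with the following property. If $0<t\leq T$, $|x'-x|\leq A\sqrt t$ and $0<\delta\leq\sqrt t$, then every control satisfies
\[
P\big(|X^{x,u}(t)-x'|<\delta\big)\geq(\delta^2/2t)^\kappa.
\]
\end{lemma}
\textbf{Proof:} The process $Y(s)=X^{x,u}(s)-x-(s/t)(x'-x)$ starts at $0$ and has drift bounded by $C/\sqrt t$. Put
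\[
\theta=t-s+\delta^2\leq2t,\qquad \chi=(1-|y|^2/\theta)_+,\qquad \phi(s,y)=\theta^{-\kappa}\chi^3.
\]
By It\^o's formula, the drift of $\phi(s,Y(s))$ is at least
\[
\theta^{-\kappa-1}\chi\,\big[\kappa\chi^2-C\chi+12\lambda(1-\chi)\big],
\]
where $C$ depends only on $A$ and the data. This is nonnegative for large $\kappa$. Hence
\[
(2t)^{-\kappa}\leq\phi(0,0)\leq\E[\phi(t,Y(t))]\leq\delta^{-2\kappa}P(|Y(t)|<\delta).\qquad\Box
\]

\noindent\textbf{The proof of Theorem \ref{global}.} The function $V$ is Lipschitz in $(t,x)$, by the boundedness of $h$ and the stability of \eqref{sde}. For a compact set $K$, let
\[
\omega(t)=\inf_{x\in K}\inf_u\E[H(X^{x,u}(t))].
\]
This is an infimum of equicontinuous functions, so it is continuous.

Take any control on $[0,t]$ and continue it on $(t,t+s]$ by a Borel maximizer of $h(X^{x,u}(t),\cdot)$. For $x\in K$, It\^o's formula gives $V(t+s,x)\geq V(t,x)+s\omega(t)-Cs^{3/2}$. Summing over fine partitions, we obtain
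\begin{equation}\label{inc}
V(t_2,x)-V(t_1,x)\geq\int_{t_1}^{t_2}\omega(t)\dd t,\qquad t_1<t_2.
\end{equation}

\emph{Sufficiency.} Suppose $H\geq0$ and $H\not\equiv0$. Lemma \ref{ball} gives $\omega>0$ on $(0,T]$. So $V(\cdot,x)$ is strictly increasing, and equality holds in \eqref{sand}. Let $x,x'\in K$ and $t_1=\TT(x,\alpha)<t_2=\TT(x',\alpha')$. Then $V(t_1,x)\geq\alpha$ and $V(t_2,x')\leq\alpha'$. By \eqref{inc},
\begin{equation}\label{mod}
\int_{t_1}^{t_2}\omega(t)\dd t\leq|\alpha-\alpha'|+C|x-x'|.
\end{equation}
Thus $\TT$ is continuous. If $H>0$, then $\omega$ has a positive minimum on $[0,T]$, and $\TT$ is locally Lipschitz.

Suppose \eqref{type} holds, where we may take $k\geq1$. Put $r=\min(\sqrt t,1)$. Since $H$ is Lipschitz, it is at least $cr^k/2$ on a ball of radius $c'r^k\leq r$ centered within distance $r$ of $x$. Lemma \ref{ball} with $A=1$ gives $\omega(t)\geq c''t^{k'}$ for some $k'>0$. By \eqref{mod}, $\TT$ is H\"older continuous on $K\times\R$ with exponent $1/(k'+1)$.

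\emph{Necessity.} If $H(x)<0$ or $H\equiv0$, then $V(t,x)\leq\Phi(x)$ for small $t$. So $\TT(x,\cdot)$ jumps at $\Phi(x)$. If $H(x)=0$, Remark \ref{first} gives $\TT(x,\Phi(x)+\varepsilon)\geq c\varepsilon^{2/3}$ for small $\varepsilon$. This proves (i) and (ii).

Now let $\TT$ be H\"older continuous on compact sets. By (i), $H\geq0$ and $V(\cdot,x)$ is increasing. By \eqref{sand}, there are $c>0$ and $N>1$ such that $V(t,x)-\Phi(x)\geq ct^N$ for $x\in K$ and small $t$. Take $t=r^4$. Moment estimates give $P(\sup_{s\leq t}|X^{x,u}(s)-x|>r)\leq C_pr^p$ for every $p$. It\^o's formula then yields
\[
cr^{4N}\leq r^4\Big(\max_{|x'-x|\leq r}H(x')+C_pr^p\Big).
\]
Taking $p>4N$ proves \eqref{type} for small $r$. Monotonicity in $r$ extends it to $r\leq1$ with a smaller constant.

Finally, \eqref{type} implies that $\{H>0\}$ is dense. Conversely, let $H$ be subanalytic with $\{H>0\}$ dense, so that $H\geq0$. Let $K$ be a closed ball. The left side of \eqref{type} is a continuous subanalytic function on $K\times[0,1]$ which vanishes only where $r=0$. The \L ojasiewicz inequality \cite[Theorem 6.4]{BM} bounds such a function below by $cr^k$. $\Box$

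\section{Systems without control}

We prove Theorem \ref{ack}. Consider a finite directed graph with two marked vertices $o,f$, and with edges labelled $\pm_j$ for finitely many counters $j$. There are no zero tests. A \emph{run} is a path from $o$ to $f$ along which the counters start at zero, stay nonnegative, and end at zero. The existence of a run is the reachability problem for vector addition systems, or Petri nets. Czerwi\'nski and Orlikowski \cite{CO} and Leroux \cite{Le} proved that this problem is not primitive recursive. The encoding below is a Brownian version of the known description of Petri nets by creation and annihilation operators \cite{BB}.

\medskip
\noindent\textbf{The proof of Theorem \ref{ack}.} For fixed $m$, the numbers $L^k\Phi(0)$ are polynomials in the coefficients of $b$. By Hilbert's basis theorem, finitely many of these polynomials generate the ideal of all of them. Hence $\mathcal N(m)<\infty$.

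Given a labelled graph, give each edge $-_j$ the weight $z_j$. Replace each edge $+_j$ by two parallel chains of two edges, with weights $(1,\overline{z_j})$ and $(-\overline{z_j},1)$. Let $M(z)$ be the weight matrix, and let $e_o$ be the basis vector of $o$. Consider
\[
\dd z=\dd W^z,\qquad \dd y=\big[M(z)y+e_o\big]\dd t+\dd W^y,\qquad z(0)=0,\quad y(0)=0,
\]
with $\re y_f$ as first coordinate. The drift is quadratic with integer coefficients, and the dimension is linear in the size of the graph. Since $M$ is affine in the real coordinates of $z$, the proof of Lemma \ref{mom} applies on every time interval. So all moments are finite, and It\^o's formula identifies $L^k\Phi(0)$ with the $k$th derivative at $0$ of
\[
\E[\re y_f(t)]=\re\int_0^t\E[\Pi_{fo}(t,s_0)]\dd s_0.
\]

Expand by \eqref{dyson} and group the terms by the path $\pi$ of the original graph. An edge $+_j$ contributes $\overline{z_j(s')-z_j(s)}$, for two consecutive times $s<s'$. An edge $-_j$ contributes $z_j(r)$, for a time $r$ outside every such interval. We have
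\[
\E\big[z_j(r)\,\overline{z_j(s')-z_j(s)}\,\big]=2(s'-s)\,\mathbf 1_{\{r>s'\}}.
\]
By \eqref{wick}, the contribution of $\pi$ is nonnegative. It is positive exactly when, for each $j$, the edges $-_j$ can be matched bijectively with the edges $+_j$ so that each decrement follows its increment. This happens exactly when $\pi$ is a run. By scaling, a run with $l$ edges contributes a positive multiple of $t^{2l+1}$.

So if a run exists, the order of contact is $2l+1$, where $l$ is the length of a shortest run. A primitive recursive bound on $\mathcal N$ would bound $l$. Exhaustive search would then solve the reachability problem primitive recursively, contrary to \cite{CO,Le}. $\Box$

\end{document}
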